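\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FS}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\tho}{\hat{\theta}}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\lat}{\lambda_t}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Optimal Feedback Control of Sequential Lasso Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential screening reaches a target lasso problem through intermediate problems, each of which costs a pass over the dictionary. Wang, Chen and Ramadge showed that feedback can keep every screening region to diameter $R$ using about $2LC/R$ steps. Here $L$ is the logarithm of the ratio of the initial and target regularization parameters, and $C$ bounds the dual path. We determine how many steps are needed. A parameter-free rule uses at most $\lceil\min\{\sqrt{2L}\,C/R,\,4C^2/R^2\}\rceil$ steps, and never more than their rule. No deterministic scheme whose regions meet the dual feasible set improves this order. Among schemes that feed back the dual path, the optimal number of steps is $\psi(L)C/R+O(1+L)$ for an explicit function $\psi$. In terms of the growth of the dual norm, we find the optimal number exactly. The improved order persists with an inexact lasso solver, and no needed feature is lost.
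\end{abstract}

\section{Introduction}\label{sec:intro}
A sparse representation of $y\in\R^n$ in a dictionary $D\in\R^{n\times p}$, whose columns $d_i$ are called features, is commonly computed from the lasso problem \cite{Tib}
\begin{equation}\label{eq:lasso}
\min_{w\in\R^p}\quad \tfrac12\|y-Dw\|^2+\lambda\|w\|_1 .
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm. When $D$ is too large for memory, safe screening \cite{EVR,LSS,FGS} can shrink it first. One encloses the dual solution $\tho(\lambda)$ in a region and, in one pass over $D$, discards each feature whose constraint is slack on the whole region. For a small target value $\lat$, a small region is hard to find directly. Sequential screening therefore starts from a solved problem at $\lambda_0$ and passes through way points $\lambda_0>\lambda_1>\dots>\lambda_N=\lat$, using each solution to locate the next \cite{EVR,DPP}.

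Wang, Chen and Ramadge \cite{WCR} chose the way points by feedback. Their data-adaptive sequential screening (DASS) keeps each region to a prescribed diameter $R$. Their main theorem bounds its number of steps when $\|\tho(\lambda)\|\le C$ for all $\lambda$. Up to rounding, and not counting the initial problem, its proof gives
\begin{equation}\label{eq:old}
N\le \frac{L}{\log(1+R/2C)}\approx \frac{2LC}{R},\qquad L=\log(\lambda_0/\lat).
\end{equation}
We know of no better published bound for sequential screening. The adaptive grids of \cite{MY,NLFST} control the duality gap along the path, and those of \cite{NT} control the gap at the target or the size of the active set.

The closest recent work concerns the ball-proximal method, which repeatedly minimizes a convex function over a ball of radius $r$ around the current point \cite{Carmon,GLRR}. From distance $D_0$ it reaches a minimizer in $\lceil D_0^2/r^2\rceil$ steps \cite{GLRR}. Richt\'arik and Li \cite[Theorem 3.4]{RL} proved that $K$ steps multiply the objective gap by at most $\exp(-2K^2r^2/D_0^2)$. They also show that the quadratic bound is sharp for that method. These results are not stated for screening, but they can be applied to the dual problem at $\lat$. Reducing its gap from $e^LC^2/2$ to $R^2/8$ gives a method that need not follow the regularization path and uses about
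\begin{equation}\label{eq:bpm}
\min\Big\{4C^2/R^2,\ (C/R)\sqrt{2L+4\log(2C/R)}\Big\}
\end{equation}
passes. We regard \eqref{eq:bpm} as a second benchmark.

We make three contributions. First, we give a feedback rule that screens first and then selects $\lambda_k$ as the point where the reduced dual path leaves the region. Its parameter-free and tuned forms satisfy, respectively,
\begin{equation}\label{eq:new}
N\le\Big\lceil\min\Big\{\frac{4C^2}{R^2},\ \frac{\sqrt{2L}\,C}{R}\Big\}\Big\rceil
\qquad\text{and}\qquad
N\le\Big\lceil\frac{\psi(L)\,C}{R}+\frac L2\Big\rceil ,
\end{equation}
where $\psi(L)\le\min\{L,\sqrt{2L}\}$ is explicit. This replaces $L$ in \eqref{eq:old} by $\sqrt L$. It also removes the term $\log(C/R)$ from \eqref{eq:bpm}, which dominates $L$ for a fixed target and small $R$. At $\lat/\lambda_0=0.1$, the coefficient of $C/R$ in \eqref{eq:old} falls from $4.61$ to $1.55$. Second, we prove matching lower bounds. They give the order for a very general class of schemes, and the sharp constant for schemes that feed back the dual path. Third, we retain the improved order with one convex solve per step, and also with inexact lasso solves. In the inexact case we prove that screening is safe, whereas the corresponding result of \cite{WCR} bounds only the number of steps.

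Background is collected in \S\ref{sec:prelim}. The new rule is analyzed in \S\ref{sec:ecss}, the lower bounds are in \S\ref{sec:lower}, and \S\ref{sec:conclude} concludes. All proofs are in the supplementary material.

\section{Background}\label{sec:prelim}
The dual feasible set is $\FS=\{\theta:|d_i^T\theta|\le1,\ i=1,\dots,p\}$, and $\tho(\lambda)$ is the projection of $y/\lambda$ onto $\FS$ \cite{LSS}. Thus $\tho(\lambda)$ is continuous in $\lambda$, and it is the unique point of $\FS$ with
\begin{equation}\label{eq:vi}
(y/\lambda-\tho(\lambda))^T(\theta-\tho(\lambda))\le0\quad\text{for all }\theta\in\FS .
\end{equation}
In particular, $\theta\in\FS$ equals $\tho(\lambda)$ if $y/\lambda-\theta$ is a nonnegative combination of features with $d_i^T\theta=1$. A vector $w$ solves \eqref{eq:lasso} if and only if
\begin{equation}\label{eq:kkt}
y=Dw+\lambda\tho(\lambda),\qquad D^T\tho(\lambda)\in\partial\|w\|_1 .
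\end{equation}
Let $\lm=\max_i|d_i^Ty|$. We assume that $0<\lat<\lambda_0\le\lm$ and that the problem at $\lambda_0$ is solved. This is free when $\lambda_0=\lm$, where $w=0$.

Screening with a compact region $\RR$ retains the features indexed by $A=\{i:\max_{\theta\in\RR}|d_i^T\theta|\ge1\}$. Write $D_A$ for the reduced dictionary, $\tho_A(\lambda)$ for its dual solution, and $S(q,r)$ for the closed ball with center $q$ and radius $r$. Safety can be verified from the reduced problem alone. The same observation underlies the equivalence regions of Johnson and Guestrin \cite{JG}.

\begin{lemma}\label{lem:local}
If either $\tho(\lambda)$ or $\tho_A(\lambda)$ lies in $\RR$, then the two are equal. In that case the solutions of \eqref{eq:lasso} are exactly the reduced solutions padded with zeros.
\end{lemma}

The next inequality is a form of a classical argument of Crandall and Pazy \cite{CP}.

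\begin{lemma}\label{lem:cp}
For any dictionary and any $\Delta>0$, let $\theta=\tho(\lambda)$ and $\theta+h=\tho(e^{-\Delta}\lambda)$. Then
\begin{align}
\|h\|^2&\le(e^\Delta-1)\,\theta^Th,\label{eq:cp1}\\
\|h\|^2&\le\tanh(\Delta/2)\,\big(\|\theta+h\|^2-\|\theta\|^2\big).\label{eq:cp2}
\end{align}
In particular, $\|\tho(\lambda)\|$ does not decrease as $\lambda$ decreases.
\end{lemma}

From now on $r=R/2$, $C$ is any upper bound on $\|\tho(\lat)\|$, and
\[
E=\|\tho(\lat)\|^2-\|\tho(\lambda_0)\|^2\in[0,C^2].
\]
Finally we recall DASS, which starts at $\lambda_0<\lm$. Put $s_k=1/\lambda_k$ and $\tho_k=\tho(\lambda_k)$, and let $g_k$ be the component of $y$ orthogonal to $s_ky-\tho_k$. With the convention $r/0=\infty$, the DASS update is
\begin{equation}\label{eq:dass}
s_k=\min\{1/\lat,\ s_{k-1}+r/\|g_{k-1}\|\}.
\end{equation}

\section{Exit Controlled Sequential Screening}\label{sec:ecss}
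DASS fixes $\lambda_k$ in advance, so it allows for fast motion of the dual path at every step. By \eqref{eq:cp2}, fast motion uses up part of the budget $E$ and cannot continue for long. We exploit this by keeping each screened dictionary until the dual path actually leaves its region.

The rule has a parameter $\kappa\ge0$ that shifts the region outward. Let
\begin{equation}\label{eq:region}
\RR_k=S(q_k,r),\qquad q_k=\Big(1+\frac r\rho\min\Big\{1,\frac\kappa\rho\Big\}\Big)\tho_{k-1},\qquad \rho=\|\tho_{k-1}\|>0 .
\end{equation}
This ball has diameter $R$ and contains $\tho_{k-1}$. For $\kappa=0$ it is centered there.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Exit controlled sequential screening (ECSS).}\\
For $k=1,2,\dots$, until $\lambda_k=\lat$:
\begin{enumerate}
\item Screen $D$ with the ball \eqref{eq:region} to obtain $D_A$.
\item Let $\lambda_k$ be the smallest $\lambda\ge\lat$ such that $\tho_A$ stays in $\RR_k$ on $[\lambda,\lambda_{k-1}]$.
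\item Keep the reduced primal and dual solutions at $\lambda_k$.
\end{enumerate}
\end{minipage}}
\end{center}

Lines 2 and 3 are one run of the lasso homotopy \cite{OPT} on $D_A$. The reduced dual path is piecewise affine in $1/\lambda$, so the exit test is a quadratic equation on each piece.

The bounds use three functions. The first is
\[
N^*(E,L,R)=\min\Big\{m\in\{1,2,\dots\}:\ m\coth\frac{L}{2m}\ge\frac{4E}{R^2}\Big\}.
\]
The second is
\begin{equation}\label{eq:psi}
\psi(L)=\xi-1/\xi,\qquad\text{where $\xi>1$ solves }\ \log\xi+\tfrac12(\xi^2-1)=L .
\end{equation}
We have $\psi(L)^2\le\xi^2-1\le2L$, and comparing derivatives in $\xi$ gives $\psi(L)\le L$. The third, for $\kappa>0$, is the convex nondecreasing function
\[
G_\kappa(\rho)=\frac{\rho^2-\kappa^2}{2\kappa}-\kappa\log\frac\rho\kappa\quad(\rho\ge\kappa),\qquad G_\kappa(\rho)=0\quad(\rho\le\kappa).
\]

\begin{theorem}\label{thm:main}
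On every instance, ECSS returns an exact solution at $\lat$ after a finite number $N$ of steps. Each $\RR_k$ has diameter $R$ and contains $\tho(\lambda)$ for all $\lambda\in[\lambda_k,\lambda_{k-1}]$.
\begin{enumerate}
\item[(a)] If $\kappa=0$, then
\[
N\le N^*(E,L,R)\le\big\lceil\min\{4C^2/R^2,\ \sqrt{2L}\,C/R\}\big\rceil .
\]
\item[(b)] If $\kappa>0$, then
\[
N\le\Big\lceil\frac{L}{\log(1+R/\kappa)}+\frac{G_\kappa(C)}{R}\Big\rceil .
\]
For $\kappa=C/\xi$ this gives $N\le\lceil\psi(L)C/R+L/2\rceil$.
\end{enumerate}
\end{theorem}

If the whole dual path is bounded, as assumed in \cite{WCR}, part (a) bounds $N$ independently of $\lat$. Its proof sums \eqref{eq:cp2} by the Jensen argument that \cite{RL} applies to objective gaps. In part (b), the simple choice $\kappa=C$ already replaces $R/2C$ by $R/C$ in \eqref{eq:old}.

The gain over DASS holds instance by instance, and a better analysis of DASS could not deliver it.

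\begin{proposition}\label{pro:dass}
From the same $\lambda_0<\lm$, ECSS with $\kappa=0$ never takes more steps than DASS. For all $L,R>0$ and $0<c<C$, there is an instance with $\sup_\lambda\|\tho(\lambda)\|\le C$ on which ECSS takes one step and DASS takes at least $L/\log(1+R/2c)$.
\end{proposition}

A homotopy can have exponentially many pieces \cite{MY}, so we give two variants for other solvers.

\paragraph{One solve per step.}
As in DASS, this variant fixes the region and the optimization problem before screening. It keeps a counter $j$, initially $1$. At step $k$, set
\[
\mu=\max\{\lat,e^{-L/j}\lambda_{k-1}\},\qquad \omega=\big(\|\tho_{k-1}\|^2+r^2\coth(L/2j)\big)^{1/2}.
\]
Screen with $S(\tho_{k-1},r)$ and find a solution $w$ of
\begin{equation}\label{eq:huber}
\min_w\ H(\|y-D_Aw\|)+\mu\|w\|_1,\qquad
H(x)=\begin{cases}x^2/2,&x\le\mu\omega,\\ \mu\omega x-\mu^2\omega^2/2,&x>\mu\omega.\end{cases}
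\end{equation}
Set $\lambda_k=\max\{\mu,\|y-D_Aw\|/\omega\}$, and increase $j$ by one if $\lambda_k>\mu$. Stop when $\lambda_k=\lat$. The loss in \eqref{eq:huber} interpolates between those of the lasso and the square-root lasso \cite{BCW}. It is convex with a $1$-Lipschitz gradient in the residual, so proximal gradient methods apply.

\begin{proposition}\label{pro:huber}
In this variant $\tho(\lambda_k)\in S(\tho_{k-1},r)$, the zero-padded $w$ solves \eqref{eq:lasso} at $\lambda_k$, and
\[
N\le1+\min\{8C^2/R^2,\ 4\sqrt L\,C/R\}.
\]
\end{proposition}

\paragraph{Inexact lasso solves.}
Now suppose that we have only an ordinary lasso solver. It returns $w$ such that $u=(y-D_Aw)/\lambda$ is within $\epsilon$ of $\tho_A(\lambda)$. A reduced duality gap of at most $\lambda^2\epsilon^2/2$ certifies this, because the primal suboptimality is at least $\lambda^2\|u-\tho_A(\lambda)\|^2/2$.

Fix $\tau$ with $2\epsilon<\tau<r-3\epsilon$. Start with a center $q$ within $\epsilon$ of $\tho(\lambda_0)$, screen with $S(q,r)$, and call $\textsc{Advance}(\lambda_0,\lat)$. A call $\textsc{Advance}(\lambda,\lambda')$ solves the current reduced problem at $\lambda'$ to get $u$, and then does the following.
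\begin{itemize}
\item If $\|u-q\|\le r-\epsilon$, it \emph{accepts}. If also $\|u-q\|\ge\tau$ and $\lambda'>\lat$, it sets $q=u$ and screens $D$ again with $S(q,r)$.
\item Otherwise it \emph{splits}: it calls $\textsc{Advance}(\lambda,\sqrt{\lambda\lambda'})$ and then $\textsc{Advance}(\sqrt{\lambda\lambda'},\lambda')$.
\end{itemize}

\begin{proposition}\label{pro:inexact}
This procedure ends by accepting at $\lat$. Every accepted reduced problem has the same solutions as the full problem, up to zero padding. There are at most $N^*(E,L,2\tau-4\epsilon)$ screening passes. With $K=C^2/(r-\tau-3\epsilon)^2$, the number of solver calls is at most
\[
1+2\min\big\{\sqrt{8KL},\ K\big(4+\log_2\max\{1,L/K\}\big)\big\}.
\]
\end{proposition}

For example, $\epsilon=R/24$ and $\tau=R/4$ give at most $N^*(E,L,R/3)$ passes and $O(1+\sqrt L\,C/R)$ solves. The required accuracy does not depend on the number of steps.

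\section{Lower Bounds}\label{sec:lower}
In this section a scheme is a deterministic procedure with unlimited computation and memory. It is given $y,\lambda_0,\lat,R,C$ and the dimensions. At each step it names a nonempty compact region of diameter at most $R$, and its last region must contain $\tho(\lat)$. We consider two kinds of feedback. Both arguments use a resisting oracle in the manner of Nemirovski and Yudin \cite{NY}.

A \emph{path-feedback scheme} knows $E$ and the dual path for $\lambda\ge\lambda_0$. After naming a region, it is told the dual path down to the smallest $\lambda\in[\lat,\lambda_0]$ for which $\tho(\lambda)$ is in the region, if there is one. ECSS is of this kind. So is DASS with its basic dome regions.

\begin{theorem}\label{thm:sharp}
Fix $L,R>0$ and a path-feedback scheme.
\begin{enumerate}
\item[(a)] For each $\bar E>0$, it takes at least $N^*(\bar E,L,R)$ steps on some instance with $\log(\lambda_0/\lat)=L$ and $E\le\bar E$.
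\item[(b)] For each $C>0$, it takes at least $\psi(L)C/R-\max\{1,L\}$ steps on some instance with $\log(\lambda_0/\lat)=L$ and $\sup_\lambda\|\tho(\lambda)\|\le C$.
\end{enumerate}
\end{theorem}

Thus $N^*$ is exactly the minimax number of steps in terms of $(E,L,R)$, and ECSS attains it without knowing $E$. In the parameters $(C,L,R)$ of \eqref{eq:old}, the minimax number is $\psi(L)C/R+O(1+L)$.

A more general scheme could use all retained features to anticipate the path. It could also leave the path, for instance by changing $y$ at the way points. A \emph{feasible scheme} receives, after each step, all surviving features and their indices. The only restriction is that, on every instance, each of its regions meets $\FS$. This holds whenever each region contains the dual solution of some lasso problem with dictionary $D$. The class includes ECSS and the method behind \eqref{eq:bpm}.

\begin{theorem}\label{thm:general}
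Let $L\ge2$ and $C\ge9R$. For every feasible scheme there is an instance with $\lambda_0=\lm$, $\log(\lm/\lat)=L$ and $\sup_\lambda\|\tho(\lambda)\|\le C$ on which
\[
N\ge\frac1{20}\min\Big\{\frac{C^2}{6R^2},\ \frac{\sqrt L\,C}{R}\Big\}.
\]
\end{theorem}

\section{Conclusion}\label{sec:conclude}
For $L\ge2$ and $C\ge9R$, sequential screening with regions of diameter $R$ needs
\[
\Theta\big(\min\{\sqrt L\,C/R,\ C^2/R^2\}\big)
\]
passes in the worst case. Exit control attains this order, and among path-feedback schemes it attains the optimal constant as well.

Like the theorem of \cite{WCR}, these results control the diameter of the regions. They do not bound the number of surviving features or the running time, and we report no experiments. The lower bounds are for deterministic schemes, and their instances use unnormalized features in a dimension that grows with $N$. The sharp constants are worst cases over the starting point $\lambda_0$. For $\lambda_0=\lm$, and for general feasible schemes, we have determined only the order.

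\newpage
\section*{Supplementary Material}

\subsection*{Proof of Lemma \ref{lem:local}}
\begin{proof}
The discarded constraints hold strictly on $\RR$. If $\tho_A(\lambda)\in\RR$, it therefore lies in $\FS$. It is the nearest point to $y/\lambda$ in a superset of $\FS$, so it equals $\tho(\lambda)$. If $\tho(\lambda)\in\RR$, the full and reduced feasible sets agree near this point. It is then a local solution of the reduced projection problem, and by convexity the global one.

In either case $|d_i^T\tho(\lambda)|<1$ for $i\notin A$. So \eqref{eq:kkt} holds exactly when $w$ vanishes outside $A$ and satisfies the reduced version of \eqref{eq:kkt}.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:cp}}
\begin{proof}
Applying \eqref{eq:vi} at both parameters gives
\[
e^{-\Delta}\lambda(\theta+h)^Th\le y^Th\le\lambda\theta^Th,
\]
which implies \eqref{eq:cp1}. Hence
\[
\|\theta+h\|^2-\|\theta\|^2=2\theta^Th+\|h\|^2\ge\Big(\frac2{e^\Delta-1}+1\Big)\|h\|^2=\coth(\Delta/2)\|h\|^2.\qedhere
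\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Since $\tho_{k-1}\in\RR_k$, Lemma \ref{lem:local} gives $\tho_A(\lambda_{k-1})=\tho_{k-1}$. By continuity $\lambda_k$ is well defined. By Lemma \ref{lem:local} again, the reduced and full problems agree on $[\lambda_k,\lambda_{k-1}]$. It remains to count steps.

Call step $k$ \emph{nonterminal} if $\lambda_k>\lat$. Then $\tho_k$ is on the boundary of $\RR_k$. Let $\Delta_k=\log(\lambda_{k-1}/\lambda_k)$. Suppose that the first $m\ge1$ steps are nonterminal, so that $\sum_{k\le m}\Delta_k<L$.

(a) Here $\|\tho_k-\tho_{k-1}\|=r$, and so $\Delta_k>0$, for $k\le m$. The function $\coth$ is convex and strictly decreasing on $(0,\infty)$. Summing \eqref{eq:cp2} therefore gives
\begin{equation}\label{eq:jensen}
E\ge r^2\sum_{k=1}^m\coth(\Delta_k/2)>r^2m\coth\frac L{2m}.
\end{equation}
This is impossible for $m=N^*(E,L,R)$, so $N\le N^*(E,L,R)$. The explicit bound follows from $E\le C^2$ and $m\coth(L/2m)\ge\max\{m,2m^2/L\}$.

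(b) Let $\delta_k=G_\kappa(\|\tho_k\|)-G_\kappa(\|\tho_{k-1}\|)\ge0$. We show that each nonterminal step satisfies
\begin{equation}\label{eq:progress}
\frac{\Delta_k}{\log(1+R/\kappa)}+\frac{\delta_k}R\ge1 .
\end{equation}
Write $\theta=\tho_{k-1}$ and $\rho=\|\theta\|$.

Suppose $\rho\le\kappa$. Then $\RR_k=\{\theta+h:\|h\|^2\le(R/\rho)\theta^Th\}$. By \eqref{eq:cp1}, this ball contains $\tho_A(e^{-\Delta}\lambda_{k-1})$ whenever $0\le e^\Delta-1\le R/\rho$. Thus $\Delta_k\ge\log(1+R/\kappa)$, and \eqref{eq:progress} holds.

Suppose $\rho>\kappa$. Put $c=\kappa/\rho<1$, $h=\tho_k-\theta$ and $a=\theta^Th/\rho$. The boundary condition $\|h-rc\theta/\rho\|=r$ reads
\[
\|h\|^2=r^2(1-c^2)+2rca .
\]
So $h\ne0$, and \eqref{eq:cp1} gives $a>0$ and $\kappa(e^{\Delta_k}-1)\ge c\|h\|^2/a$. Also $\|\tho_k\|\ge\rho+a$, so convexity gives $\delta_k\ge G_\kappa'(\rho)a=(1-c^2)a/c$. Adding these bounds and using the arithmetic--geometric mean inequality,
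\[
\kappa(e^{\Delta_k}-1)+\delta_k\ge2rc^2+(1-c^2)\Big(\frac{cr^2}a+\frac ac\Big)\ge2r=R .
\]
If $\delta_k\ge R$, then \eqref{eq:progress} is immediate. Otherwise it follows from concavity of the logarithm:
\[
\Delta_k\ge\log\big(1+(1-\delta_k/R)R/\kappa\big)\ge(1-\delta_k/R)\log(1+R/\kappa).
\]

Summing \eqref{eq:progress} gives $m<L/\log(1+R/\kappa)+G_\kappa(C)/R$, which proves the first bound. Since $1/\log(1+x)\le1/x+1/2$ for $x>0$, the right side is at most $(\kappa L+G_\kappa(C))/R+L/2$. For $\kappa=C/\xi$, equation \eqref{eq:psi} gives $\kappa L+G_\kappa(C)=\kappa(\xi^2-1)=\psi(L)C$.
\end{proof}

\subsection*{Proof of Proposition \ref{pro:dass}}
\begin{proof}
Consider step $k$ of DASS, and put $v=s_{k-1}y-\tho_{k-1}\ne0$. Since $0\in\FS$, \eqref{eq:vi} gives $v^T\tho_{k-1}\ge0$, and hence $v^Ty\ge0$. So $y-g_{k-1}$ is a nonnegative multiple of $v$. For $s\in[s_{k-1},s_k]$ let $h=\tho(1/s)-\tho_{k-1}$. By \eqref{eq:vi} we have $v^Th\le0$ and
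\[
\|h\|^2\le\big(v+(s-s_{k-1})y\big)^Th\le(s-s_{k-1})g_{k-1}^Th\le(s_k-s_{k-1})g_{k-1}^Th .
\]
This is the enhanced DPP ball of \cite{DPP}. By \eqref{eq:dass} its diameter is at most $r$. So the arc of the dual path traversed by one DASS step has diameter at most $r$.

Assume that after $k-1$ steps ECSS is at least as far along the path as DASS. Either it has already passed this arc, or its next ball is centered on the arc and contains all of it. In both cases it is at least as far along after $k$ steps. The first claim follows by induction.

For the second claim take $y=(1,0)^T$ and $\theta=(z,c)^T$ with $z=\sqrt{C^2-c^2}$. Let $v=(\nu,-c)^T$ with $\nu z>c^2$. Use the two features $y/z$ and $v/(v^T\theta)$, and set $s_0=1/\lambda_0=\nu+z$. Both constraints are active at $\theta$, and $sy-\theta=v+(s-s_0)y$. Hence $\tho(1/s)=\theta$ for all $s\ge s_0$. So $\lambda_0<\lm$, the path is bounded by $C$, and ECSS takes one step.

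For DASS we have $\|g_k\|=c/\|s_ky-\theta\|\ge c/s_k$, because $0\in\FS$. Thus $s_{k+1}/s_k\le1+R/2c$ at each step.
\end{proof}

\subsection*{Proof of Proposition \ref{pro:huber}}
\begin{proof}
Let $z=y-D_Aw$. The gradient of $H(\|\cdot\|)$ at $z$ is $(\mu/\lambda_k)z$, so optimality in \eqref{eq:huber} means $D_A^Tz\in\lambda_k\partial\|w\|_1$. Hence $w$ solves the reduced lasso at $\lambda_k$, and $\|\tho_A(\lambda_k)\|=\|z\|/\lambda_k\le\omega$.

Call the step \emph{capped} if $\lambda_k>\mu$. In a capped step $\|\tho_A(\lambda_k)\|=\omega>\|\tho_{k-1}\|$. Since $\tho_A(\lambda_{k-1})=\tho_{k-1}$, monotonicity of the norm gives $\lambda_k<\lambda_{k-1}$. So every step has $0<\log(\lambda_{k-1}/\lambda_k)\le L/j$. Applying \eqref{eq:cp2} to $D_A$,
\[
\|\tho_A(\lambda_k)-\tho_{k-1}\|^2\le\tanh(L/2j)\,\big(\omega^2-\|\tho_{k-1}\|^2\big)=r^2 .
\]
Lemma \ref{lem:local} now proves the first two claims.

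If there are $J$ capped steps, then
\[
E\ge r^2\sum_{j=1}^J\coth(L/2j)\ge r^2\max\{J,J^2/L\}.
\]
Every other step that ends above $\lat$ lowers $\log\lambda$ by at least $L/(J+1)$, so there are at most $J$ such steps. Hence $N\le2J+1$, which gives the bound.
\end{proof}

\subsection*{Proof of Proposition \ref{pro:inexact}}
\begin{proof}
If a call accepts, then $\tho_A(\lambda')\in S(q,r)$. By Lemma \ref{lem:local}, the reduced and full problems at $\lambda'$ agree, and $\|u-\tho(\lambda')\|\le\epsilon$. When a call $\textsc{Advance}(\lambda,\lambda')$ begins, $\lambda$ is either $\lambda_0$ or the last accepted value. The rule for moving $q$ therefore ensures $\|\tho(\lambda)-q\|\le\tau+\epsilon$.

If $\|\tho(\lambda')-q\|\le r-2\epsilon$, then $\tho_A(\lambda')=\tho(\lambda')$ by Lemma \ref{lem:local}, and the call accepts. So a call that splits has
\[
\|\tho(\lambda')-\tho(\lambda)\|>r-\tau-3\epsilon .
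\]
We count splits by depth, as in adaptive dyadic approximation \cite{BS}. The calls at depth $j\ge0$ cover intervals of $\log\lambda$ with length $2^{-j}L$ and disjoint interiors. By \eqref{eq:cp2}, at most $K\tanh(2^{-j-1}L)$ of them split. The total number $M$ of splits thus satisfies
\[
M\le\sum_{j\ge0}\min\{2^j,\ K,\ 2^{-j-1}KL\}.
\]
Dividing the sum at $2^j=\sqrt{KL/2}$ gives two geometric series, and $M\le\sqrt{8KL}$. Alternatively, the terms with $2^j\le K$ sum to at most $2K$, and so do those with $2^j\ge L/2$. At most $\log_2\max\{1,L/K\}$ terms remain, each at most $K$. The recursion is therefore a finite binary tree with $2M+1$ calls, and its last leaf accepts at $\lat$.

Consecutive centers are at least $\tau$ apart. Each is within $\epsilon$ of the dual solution at the parameter where it was set, and these parameters decrease and exceed $\lat$. So $m$ changes of center imply \eqref{eq:jensen} with $\tau-2\epsilon$ in place of $r$. Hence the number $m+1$ of passes is at most $N^*(E,L,2\tau-4\epsilon)$.
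\end{proof}

\subsection*{Proof of Theorem \ref{thm:sharp}}
Both parts use one family of instances. Its dual path makes $m$ turns, each with a sign that cannot be seen in advance.

\begin{lemma}\label{lem:tree}
Let $m\ge1$, $b>r$ and $\beta,X_0>0$. For $k=1,\dots,m$ define
\[
\alpha_k=\beta/X_{k-1},\qquad\gamma_k=1+\alpha_k+b^2/\beta,\qquad X_k=X_{k-1}+\beta(1+\gamma_k).
\]
Suppose that $\sum_k\log\gamma_k<L$, $X_m-X_0<\bar E$ and $X_m<C^2$. Then every path-feedback scheme takes more than $m$ steps on some instance with $\log(\lambda_0/\lat)=L$, $E\le\bar E$ and $\sup_\lambda\|\tho(\lambda)\|\le C$.
\end{lemma}

\begin{proof}
\emph{The instances.} Let $y,e_0,\dots,e_m$ be orthonormal, and let $\sigma\in\{\pm1\}^m$. Set
\[
x_0=\sqrt{X_0}\,e_0,\qquad x_k=(1+\alpha_k)x_{k-1}+\sigma_kbe_k .
\]
Then $\|x_k\|^2=X_k$. Given $z_0,\nu_0>0$, put $\nu_k=\gamma_k\nu_{k-1}$ and $z_k=z_{k-1}+\beta/\nu_{k-1}$. Define
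\[
s_k=\nu_k+z_k,\qquad\theta_k=z_ky+x_k,\qquad v_k=s_ky-\theta_k=\nu_ky-x_k .
\]
Choose $z_0$ small and then $\nu_0$ large, so that
\[
\nu_0z_0>X_m,\qquad\log(s_m/s_0)<L,\qquad\|\theta_m\|^2-\|\theta_0\|^2<\bar E,\qquad\|\theta_m\|<C .
\]
None of these scalars depends on $\sigma$. For all $j,k$ we have $v_k^T\theta_j\ge\nu_0z_0-X_m>0$. The features are $y/z_m$ and $v_k/(v_k^T\theta_k)$ for $k=0,\dots,m$. Set $\lambda_0=1/s_0$ and $\lat=e^{-L}\lambda_0$.

\emph{Feasibility of the points $\theta_j$.} For $1\le j\le m$,
\begin{equation}\label{eq:incr}
v_k^T(\theta_j-\theta_{j-1})=\beta\nu_k/\nu_{j-1}-x_k^T(x_j-x_{j-1}).
\end{equation}
We use $1+\alpha_i\le\gamma_i$ and its consequence $X_i/X_{i-1}=1+\alpha_i+\alpha_i\gamma_i\le(1+\alpha_i)\gamma_i$. They give
\begin{align*}
x_k^T(x_j-x_{j-1})&=\beta\gamma_j\prod_{i=j+1}^k(1+\alpha_i)\le\beta\nu_k/\nu_{j-1}&&(j\le k),\\
x_k^T(x_j-x_{j-1})&=\beta\prod_{i=k+1}^{j-1}\frac{(1+\alpha_i)X_{i-1}}{X_i}\ge\beta\nu_k/\nu_{j-1}&&(j>k).
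\end{align*}
So \eqref{eq:incr} is nonnegative for $j\le k$ and nonpositive for $j>k$. It vanishes for $j=k$ and $j=k+1$, where the products are empty. Hence $0<v_k^T\theta_j\le v_k^T\theta_k$, with equality when $|j-k|\le1$. Since also $0<z_j\le z_m$, every $\theta_j$ lies in $\FS$.

\emph{The dual path.} Let $s=(1-\eta)s_{j-1}+\eta s_j$ and $\theta=(1-\eta)\theta_{j-1}+\eta\theta_j$ with $\eta\in[0,1]$. Then $sy-\theta=(1-\eta)v_{j-1}+\eta v_j$, and both corresponding constraints are active at $\theta$. So $\tho(1/s)=\theta$. For $s\ge s_m$ we have $sy-\theta_m=v_m+(s-s_m)y$, so $\tho(1/s)=\theta_m$. With Lemma \ref{lem:cp}, this gives the required bounds on $E$ and on the path.

For $s\le s_0$, the projection of $sy$ onto the half space $v_0^T\theta\le v_0^T\theta_0$ runs along the segments from $0$ to $\zeta y$ and from $\zeta y$ to $\theta_0$. Here $\zeta=z_0-X_0/\nu_0\in(0,z_m)$. The point $\zeta y$ is feasible, because
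\[
0<v_k^T(\zeta y)=\nu_kz_0-X_0\frac{\nu_k}{\nu_0}\le\nu_kz_0-X_0\prod_{i=1}^k(1+\alpha_i)=v_k^T\theta_0\le v_k^T\theta_k .
\]
So this projection lies in $\FS$ and equals $\tho(1/s)$. It does not depend on $\sigma$.

\emph{The adversary.} The path for $s\le s_k$ depends only on $\sigma_1,\dots,\sigma_k$. For $k\ge1$ and $s\ge s_k$ it lies in the half space $\sigma_ke_k^T\theta\ge b$. A set of diameter at most $R<2b$ misses one of the two half spaces $\pm e_k^T\theta\ge b$.

When the scheme names its $k$th region, $k\le m$, choose $\sigma_k$ so that the region misses $\sigma_ke_k^T\theta\ge b$. The region then contains no path point with $s\ge s_k$. So the feedback is determined by the signs already chosen, and none of the first $m$ regions contains $\tho(\lat)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) Let $m=N^*(\bar E,L,R)-1$. We may assume $m\ge1$, and then $mr^2\coth(L/2m)<\bar E$. Choose $b>r$ and $0<\Delta<L/m$ with $mb^2\coth(\Delta/2)<\bar E$. Set $\beta=b^2/(e^\Delta-1)$. As $X_0\to\infty$,
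\[
\gamma_k\to e^\Delta,\qquad X_k-X_{k-1}\to b^2\coth(\Delta/2).
\]
So Lemma \ref{lem:tree} applies for large $X_0$, with any $C>\sqrt{X_m}$.

(b) Put $Q=\psi(L)C/R$, $\kappa=C/\xi$ and $x=r/\kappa$. Then
\[
1+2xQ=\xi^2,\qquad L=xQ+\tfrac12\log(1+2xQ).
\]
Let $m$ be the largest integer strictly below $Q-\max\{1,L\}$. Again we may assume $m\ge1$. Take $\beta=r\kappa$, $X_0=\kappa^2$ and, for the moment, $b=r$. The increments are $X_k-X_{k-1}=2r\kappa+r^2+r^2\kappa^2/X_{k-1}$, so
\[
1+2kx\le X_k/\kappa^2\le1+2kx(1+x).
\]
Since $mx<xQ<L$, we have $m(1+x)<m+L<Q$. Hence $X_m<\kappa^2\xi^2=C^2$. Since $m+1<Q$,
\[
\sum_{k=1}^m\log\gamma_k\le\sum_{k=1}^m\Big(x+\frac x{1+2(k-1)x}\Big)\le(m+1)x+\tfrac12\log(1+2mx)<L .
\]
Both strict inequalities persist when $b$ is increased slightly. Lemma \ref{lem:tree} with $\bar E=C^2$ gives $N\ge m+1\ge Q-\max\{1,L\}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:general}}
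\begin{proof}
Set
\[
m=\big\lfloor\min\{L,\ C^2/(36R^2)\}\big\rfloor\ge2,\qquad a=\frac C{2\sqrt m}\ge3R,\qquad T=\lfloor a/R\rfloor-2\ge\frac a{4R}.
\]

\emph{The instances.} We work in dimension $n=m(T+1)$ with orthonormal vectors $u_1=y,u_2,\dots,u_m$, to be chosen below. For $j<m$ let $d_j=(u_j-u_{j+1}/2)/a$. For $2\le j\le m$ and $0<b\le a$ consider the dictionary
\[
D_{j,b}=[\,d_1,\dots,d_{j-1},\ u_j/b,\ 0,\dots,0\,]\in\R^{n\times m}.
\]
Each has $\lm=1/a$, and we set $\lat=e^{-L}/a$. By downward induction on $l$, its feasible points satisfy $|u_l^T\theta|\le2a$ for all $l\le j$. By \eqref{eq:kkt}, its dual solutions lie in the span of $u_1,\dots,u_j$. They therefore have norm at most $2a\sqrt m=C$.

For $D_{m,a}$, all $m$ constraints are active at $\theta^*=\sum_j\vartheta_ju_j$, where $\vartheta_j=a(2-2^{j-m})$. Comparing coefficients gives $y/\lat-\theta^*=aD_{m,a}\mu$, where
\[
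2^{j-1}\mu_j=ae^L-\sum_{i\le j}2^{i-1}\vartheta_i\ge a\big(e^m-2^{m+1}+2\big)\ge0 .
\]
So this dictionary has $\tho(\lat)=\theta^*$, and $u_m^T\tho(\lat)=a$.

\emph{The adversary.} Divide the first $(m-1)T$ steps into stages $j=2,\dots,m$ of $T$ steps each. At the start of stage $j$, choose $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to one point of each earlier region. The dimension permits this. Then $|u_j^T\theta|\le R$ on all regions of earlier stages. During stage $j$, answer each step with the survivors among $d_1,\dots,d_{j-1}$. If the scheme stops early, choose the remaining $u_j$ by the same rule.

We claim that
\begin{equation}\label{eq:slow}
|u_j^T\theta|\le(i+1)R\quad\text{on the $i$th region of stage $j$.}
\end{equation}
Assume this for all earlier regions, and take any $b$ with $iR<b\le a$. On a region of a stage $l<j$, each of $d_l,\dots,d_{j-1}$ satisfies $|d^T\theta|\le(T+3/2)R/a<1$, so it is discarded. On every earlier region $|u_j^T\theta|\le iR<b$, so $u_j/b$ is discarded too. Thus all answers so far are correct for $D_{j,b}$.

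The scheme is deterministic, so it names the same next region on that instance. This region must meet the feasible set of $D_{j,b}$, where $|u_j^T\theta|\le b$. Hence $|u_j^T\theta|\le b+R$ on the whole region. Letting $b\downarrow iR$ proves \eqref{eq:slow}.

Since $(T+1)R<a$, the same check shows that all the answers are correct for $D_{m,a}$. On all these regions $|u_m^T\theta|<a$, so none contains $\tho(\lat)$. Using $6(m-1)^2\ge m(m+1)$ for $m\ge2$, we conclude that
\[
N>(m-1)T\ge\frac{(m-1)C}{8R\sqrt m}\ge\frac{C\sqrt{m+1}}{20R}\ge\frac C{20R}\min\Big\{\sqrt L,\ \frac C{6R}\Big\}.\qedhere
\]
\end{proof}

\end{document}
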